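# Optimal Sizes of Reduced Scenario Sets for Two-Stage Robust Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every scenario of a two-stage robust problem comes with its own recourse decision, so it is useful to shrink the uncertainty set before solving the problem. Existing reductions that only inspect the uncertainty set rely on componentwise domination, and their guarantees can be arbitrarily bad even for two uncertain costs. We show that with $n$ binary recourse variables, the number of scenarios required for any given guarantee is bounded in terms of $n$ alone, and we determine the trade-off. A finite guarantee requires exactly $\binom{n}{\lfloor n/2\rfloor}$ scenarios in the worst case. With $b^n$ scenarios, for any fixed real $b\ge2$, the best guarantee is $\Theta(n^{1/(\lfloor b\rfloor-1)})$, so its order improves only when $b$ reaches an integer. A constant guarantee $\rho>1$ requires $((1+o(1))\log_\rho n)^n$ scenarios, and a lossless reduction requires $2^{(1+o(1))n^2}$. These numbers also suffice. In addition, we characterize the exact guarantee of a subset of scenarios, which leads to a compact model for finding a nearly best subset.

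## 1 Introduction

Many planning decisions are made in two steps. Some choices are fixed while costs are still unknown, and the plan is completed once they have been observed. Two-stage robust optimization evaluates the first step by its worst outcome over an uncertainty set, which is often a list of $N$ recorded cost vectors. Combinatorial problems of this kind are hard even when the nominal problem is easy (see Kasperski and Zieliński, 2016), and their standard formulation has one copy of the recourse variables per scenario. One would therefore like to replace the list by a shorter one.

For one-stage problems, such replacements were analyzed by Chassein and Goerigk (2018) and by Goerigk and Hughes (2019). The work closest to ours is that of Goerigk and Khosravi (2022). They compute $K$ scenarios from the uncertainty set alone, with an approximation guarantee that holds for every underlying problem. In the one-stage case, a guarantee of $\lceil N/K\rceil$ can always be reached. In the two-stage case, their model IP selects scenarios whose multiples dominate all others, and no a priori bound is available. They ask whether structure in the feasible set leads to stronger guarantees.

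Fairbrother, Goerigk and Khosravi (2024) exploit such structure for one-stage problems. For two-stage problems, Goerigk and Kurtz (2022) and Lin et al. (2026) learn which scenarios matter for a given instance, and Aigner et al. (2025) carry multiplicative guarantees over to distributionally robust optimization. In stochastic optimization, Rujeerapaiboon et al. (2022) identify the distributions that are hardest to reduce. We know of no corresponding result for two-stage robust problems.

In this paper, we assume only that the $n$ recourse variables are binary, as they are in the experiments of Goerigk and Khosravi. We ask: *is there a number of scenarios that always suffices for a guarantee $\rho$, however many scenarios were recorded and whatever their magnitudes, and what is this number?*

The question is related to approximate Pareto sets. If all costs lie in $[1,\Delta]$, the geometric grid of Papadimitriou and Yannakakis (2000) gives at most $(1+\log_\rho\Delta)^n$ scenarios that dominate all others within a factor $\rho$. For domination, a dependence on $\Delta$ is unavoidable. Our result for constant $\rho$ says that for the quality of decisions, $n$ takes the place of $\Delta$. The question is also related to the number of Boolean threshold functions, which Zuev (1989) showed to be $2^{(1+o(1))n^2}$.

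The paper proceeds as follows. In Section 2, we characterize the guarantee of a subset of scenarios through knapsack problems and derive a model that sharpens IP. We also give a lower-bound criterion that applies to arbitrary reduced sets. In Section 3, we find the exact number of scenarios at which a finite guarantee becomes possible, and show that the guarantee then improves in discrete steps. Section 4 treats constant guarantees and guarantees close to one. Section 5 discusses what remains open, and two longer proofs are in the appendix. Table 1 collects the bounds.

| Number of scenarios | Best guarantee in the worst case |
|---|---|
| fewer than $W=\binom{n}{\lfloor n/2\rfloor}$ | none |
| $W$ | finite, at most $n^2$ |
| $(1+o(1))W$, for a suitable $o(1)$ term | $\Theta(n)$ |
| $b^n$, for fixed real $b\ge2$ | $\Theta(n^{1/(\lfloor b\rfloor-1)})$ |
| $((1+o(1))\log_\rho n)^n$ | a constant $\rho>1$ |
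| $2^{(\tau+o(1))n^2}$, for fixed $\tau\in(0,1]$ | $1+2^{-\tau n}$ |
| $2^{(1+o(1))n^2}$ | $1$ |

*Table 1: Scenario reduction with $n$ binary recourse variables.*

## 2 Exact Guarantees for Two-Stage Combinatorial Problems

Throughout, $n\ge2$ and $[n]=\{1,\dots,n\}$. The indicator vector of $S\subseteq[n]$ is $\mathbf 1_S$, the all-ones vector is $\mathbf 1$, and $e_j$ is the $j$th unit vector. Sets of scenarios are finite, nonempty subsets of $\mathbb R^n_+$. For an uncertainty set $\mathcal U=\{c^1,\dots,c^N\}$ and a nonempty set $Y\subseteq\{0,1\}^n$, let
$$F_{\mathcal U}(Y)=\max_{c\in\mathcal U}\ \min_{y\in Y}\ c^\top y .$$
A two-stage combinatorial problem consists of a nonempty set $\mathcal X\subseteq\{0,1\}^{n_x}\times\{0,1\}^n$ and first-stage costs $C\in\mathbb R^{n_x}_+$, where $n_x$ is arbitrary. With $\mathcal X(x)=\{y:(x,y)\in\mathcal X\}$ and $\mathcal X'=\{x:\mathcal X(x)\ne\emptyset\}$, the robust problem is
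$$\min_{x\in\mathcal X'}\ C^\top x+F_{\mathcal U}(\mathcal X(x)).$$

A set of scenarios $\mathcal C$ has *guarantee* $\rho\ge1$ for $\mathcal U$ if, for every such problem, every optimal solution with respect to $\mathcal C$ is a $\rho$-approximation with respect to $\mathcal U$. Let $K^*(n,\rho)$ be the smallest $K$ such that every $\mathcal U$ admits a set of at most $K$ scenarios with guarantee $\rho$. Let $K^{\subseteq}(n,\rho)$ be the same number when $\mathcal C\subseteq\mathcal U$ is required. Both are non-increasing in $\rho$, and $K^*\le K^\subseteq$.

We begin with the estimate behind the two-stage guarantee of Goerigk and Khosravi (2022).

**Lemma 1.** *Let $\alpha,\beta\ge1$. If $F_{\mathcal U}(Y)\le\alpha F_{\mathcal C}(Y)$ and $F_{\mathcal C}(Y)\le\beta F_{\mathcal U}(Y)$ for all $Y$, then $\mathcal C$ has guarantee $\alpha\beta$.*

*Proof.* Let $\hat x$ and $x^*$ be optimal with respect to $\mathcal C$ and $\mathcal U$, respectively. Then
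$$
\begin{aligned}
C^\top\hat x+F_{\mathcal U}(\mathcal X(\hat x))&\le\alpha\big(C^\top\hat x+F_{\mathcal C}(\mathcal X(\hat x))\big)\\
&\le\alpha\big(C^\top x^*+F_{\mathcal C}(\mathcal X(x^*))\big)\le\alpha\beta\big(C^\top x^*+F_{\mathcal U}(\mathcal X(x^*))\big).\qquad\square
\end{aligned}
$$

If $\mathcal C\subseteq\mathcal U$, we can take $\beta=1$. Model IP ensures the other inequality by domination. With $d_{i\ell}=\min\{c^\ell_j/c^i_j: c^i_j>0\}$, it certifies the guarantee $\rho$ if
$$\forall i\in[N]\ \ \exists c^\ell\in\mathcal C:\quad d_{i\ell}\ge1/\rho. \tag{1}$$

As an example, let $n=2$ and $c^i=(M^i,M^{-i})$ for $i\in[N]$, where $M$ is a large integer. Then $d_{i\ell}=M^{-|i-\ell|}$, so (1) certifies nothing below $M$ once a scenario is removed. For general integer recourse this loss is real, as $c^i$ is worse than all other scenarios by a factor $M$ on the recourse set $\{e_1,M^{2i}e_2\}$. For binary recourse, however, the second-stage cost is one of $0$, $c_1$, $c_2$, $c_1+c_2$ and $\min\{c_1,c_2\}$. Each of these is maximized by $c^1$ or $c^N$, so two scenarios have guarantee $1$.

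To describe the exact guarantee, we use the knapsack sets
$$Y(c,T)=\{y\in\{0,1\}^n: c^\top y\ge T\}.$$
For $0<T\le\mathbf 1^\top c^i$, define
$$d_{i\ell}(T)=\frac1T\,\min\{(c^\ell)^\top y: y\in Y(c^i,T)\}.$$

**Theorem 2.** *A set $\mathcal C\subseteq\mathcal U$ has guarantee $\rho$ if and only if*
$$\forall i\in[N]\ \ \forall T\in(0,\mathbf 1^\top c^i]\ \ \exists c^\ell\in\mathcal C:\quad d_{i\ell}(T)\ge1/\rho. \tag{2}$$

*Proof.* Condition (2) says that $F_{\mathcal C}(Y(c^i,T))\ge T/\rho$ for all $i$ and $T$. Suppose that it holds, and let $T=F_{\mathcal U}(Y)>0$ be attained by $c^i$. Then $Y\subseteq Y(c^i,T)$, so $F_{\mathcal C}(Y)\ge T/\rho$, and Lemma 1 applies.

Conversely, let $\mathcal C$ have guarantee $\rho$ and let $Y=Y(c^i,T)$. Consider $\mathcal X=(\{0\}\times Y)\cup\{(1,\mathbf 0)\}$, where the single first-stage variable costs $F_{\mathcal C}(Y)+\delta$ for some $\delta>0$. The reduced problem chooses $x=0$, whose value with respect to $\mathcal U$ is at least $T$. Hence $T\le\rho(F_{\mathcal C}(Y)+\delta)$. Letting $\delta\to0$ gives (2). $\square$

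Note that $\min_T d_{i\ell}(T)=d_{i\ell}$ for $c^i\neq\mathbf 0$. One inequality follows from $c^\ell\ge d_{i\ell}c^i$, and the other from choosing $T=c^i_j$ and $y=e_j$. Thus (1) is obtained from (2) by exchanging the last two quantifiers. With binary recourse, a scenario may have different representatives at different cost levels. A related exchange distinguishes the one-stage sufficiency criteria of Fairbrother, Goerigk and Khosravi (2024).

Few cost levels need to be checked. Fix $\varepsilon\in(0,1]$. Let $\mathcal T_i$ contain the numbers $c^i_j(1+\varepsilon)^s$, with $c^i_j>0$ and $s\in\mathbb Z_{\ge0}$, that do not exceed $\min\{nc^i_j,\mathbf 1^\top c^i\}$. Then $|\mathcal T_i|=O(n\log n/\varepsilon)$. The minimum knapsack problem has an FPTAS (Gens and Levner, 1979), so we can compute values $\tilde d_{i\ell}(T)$ between $d_{i\ell}(T)/(1+\varepsilon)$ and $d_{i\ell}(T)$ in polynomial time. Like IP, the following model has only $N$ binary variables:
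$$
\begin{aligned}
\max\ \ &t\\
\text{s.t. }\ &t\le\sum_{\ell\in[N]}\tilde d_{i\ell}(T)\,\mu_{iT\ell},\qquad\sum_{\ell\in[N]}\mu_{iT\ell}=1&&\forall i\in[N],\ T\in\mathcal T_i\\
&0\le\mu_{iT\ell}\le\lambda_\ell&&\forall i,\ell\in[N],\ T\in\mathcal T_i\\
&\sum_{\ell\in[N]}\lambda_\ell=K,\qquad\lambda\in\{0,1\}^N,\qquad t\le1.
\end{aligned}
$$

**Corollary 3.** *If some subset of $K$ scenarios has guarantee $\rho$, then the subset selected by an optimal solution of this model has guarantee $(1+\varepsilon)^2\rho$.*

*Proof.* By Theorem 2, the optimal value satisfies $t\ge1/((1+\varepsilon)\rho)$. Now take any $i$ and $T$. Raising $T$ to the smallest subset sum of $c^i$ that is at least $T$ leaves $Y(c^i,T)$ unchanged and cannot increase any $d_{i\ell}(T)$. So we may assume that $T$ is a subset sum. If $c^i_j$ is its largest term, then $c^i_j\le T\le nc^i_j$, and there is $T'\in\mathcal T_i$ with $T'\le T\le(1+\varepsilon)T'$. Some selected scenario $c^\ell$ has $d_{i\ell}(T')\ge t$. As $Y(c^i,T)\subseteq Y(c^i,T')$, we get $d_{i\ell}(T)\ge t/(1+\varepsilon)$, and Theorem 2 applies. $\square$

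For lower bounds, we must also account for scenarios outside $\mathcal U$. We call $\mathcal U$ *$\rho$-separated* if there is $T>0$ such that for every ordered pair $i\ne\ell$, some $y\in\{0,1\}^n$ satisfies
$$(c^i)^\top y\ge T\qquad\text{and}\qquad(c^\ell)^\top y<T/\rho .$$

**Lemma 4.** *If $\mathcal U$ is $\rho$-separated, then every set $\mathcal C\subseteq\mathbb R^n_+$ with guarantee $\rho$ has at least $|\mathcal U|$ elements.*

*Proof.* Let $Y_i=Y(c^i,T)$ and suppose that $|\mathcal C|<|\mathcal U|$. Then one scenario $\hat c\in\mathcal C$ attains both $F_{\mathcal C}(Y_i)$ and $F_{\mathcal C}(Y_\ell)$ for some $i\ne\ell$. Name the indices so that $F_{\mathcal C}(Y_i)\le F_{\mathcal C}(Y_\ell)$, and set $Z=Y(\hat c,F_{\mathcal C}(Y_i))$. Then $Z\supseteq Y_i\cup Y_\ell$ and $F_{\mathcal C}(Z)\ge F_{\mathcal C}(Y_i)$.

Every scenario of $\mathcal U$ differs from $c^i$ or from $c^\ell$, so it has cost below $T/\rho$ on some element of $Y_i\cup Y_\ell$. Hence there is $\delta>0$ with $\delta+F_{\mathcal U}(Z)<T/\rho$. Consider $\mathcal X=(\{0\}\times Y_i)\cup(\{1\}\times Z)$ with first-stage cost $\delta$. The unique optimal solution with respect to $\mathcal C$ is $x=0$. With respect to $\mathcal U$, it has value at least $T$, while $x=1$ has value below $T/\rho$. This contradicts the guarantee. $\square$

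Our lower bounds therefore concern the decisions themselves, whichever certificate is used. They hold already for one first-stage variable and a knapsack problem in the second stage.

Separation also occurs in ordinary data. Draw $N=50$ scenarios with $n=150$ independent uniform entries from $\{1,\dots,100\}$, as in the largest instances of Goerigk and Khosravi. With probability at least $1-50\cdot49\,(1-0.51\cdot0.16)^{150}>0.99$, every ordered pair has a coordinate with $c^i_j\ge50$ and $c^\ell_j\le16$. In this case, no set of $49$ scenarios has guarantee $3$.

## 3 Optimal Reduction for Coarse Guarantees

We first construct reduced sets whose size depends neither on $N$ nor on the range of the costs. As in approximation schemes for knapsack problems (Ibarra and Kim, 1975), we round costs relative to a target value. We then keep only one scenario per rounding pattern, namely the one that realizes the pattern at the largest scale.

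**Theorem 5.** *Let $m\ge1$ be an integer and $q\ge0$. Define $g_0=0$ and $g_{s+1}=qg_s+1$. Then every $\mathcal U$ has a subset of at most $(m+1)^n-1$ scenarios with guarantee $q+n/g_m$.*

*Proof.* For each nonzero $w\in\{g_0,\dots,g_m\}^n$, choose a scenario $c^w\in\mathcal U$ that maximizes $\min\{c_j/w_j: w_j>0\}$. Let $\mathcal C$ consist of these scenarios.

Let $T=F_{\mathcal U}(Y)>0$ be attained by $c$, and set $a=T/(qg_m+n)$. For each $j$, let $s_j\in\{0,\dots,m\}$ be the largest index with $ag_{s_j}\le c_j$, and put $w_j=g_{s_j}$.

We claim that $w^\top y\ge g_m$ for all $y\in Y$. If this fails for $y$, then every $j$ with $y_j=1$ has $s_j<m$, and thus $c_j<ag_{s_j+1}=a(qw_j+1)$. Since $y\ne\mathbf 0$, we obtain
$$c^\top y<a(q\,w^\top y+n)\le a(qg_m+n)=T,$$
which is a contradiction.

In particular, $w\ne\mathbf 0$. As $c\ge aw$, the choice of $c^w$ gives $c^w\ge aw$. Hence $F_{\mathcal C}(Y)\ge ag_m=T/(q+n/g_m)$, and Lemma 1 applies. $\square$

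The proof only uses patterns that arise by rounding a scenario. As $a$ varies, each scenario produces at most $mn$ nonzero patterns. A suitable subset can therefore be found with a number of arithmetic operations that is polynomial in $N$, $n$ and $m$.

For $m=1$ and $q=0$, Theorem 5 gives guarantee $n$ with $2^n-1$ scenarios. Under the domination criterion, nothing is gained by using scenarios outside $\mathcal U$ (Goerigk and Khosravi, 2022). With binary recourse, we can merge scenarios and save a factor of order $\sqrt n$.

To do so, we use blocking sets in the sense of Edmonds and Fulkerson (1970). A set $S\subseteq[n]$ *blocks* $Y$ if $\mathbf 1_S^\top y\ge1$ for all $y\in Y$. For $S\ne\emptyset$, let
$$\gamma(S)=\max_{c\in\mathcal U}\ \min_{j\in S}\ c_j .$$
The *chain scenario* of a chain $S_1\subset\dots\subset S_k$ of nonempty sets is the componentwise maximum of the vectors $\gamma(S_i)\mathbf 1_{S_i}$. We need three observations.

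* **(B1)** If $S$ blocks $Y$ and $c\ge a\mathbf 1_S$ with $a\ge0$, then $c^\top y\ge a$ for all $y\in Y$. In particular, $F_{\mathcal U}(Y)\ge\gamma(S)$.
* **(B2)** If $c^\top y\ge T>0$ for all $y\in Y$, then $\{j:c_j\ge T/n\}$ blocks $Y$.
* **(B3)** For a chain scenario $\hat c$ and $a>0$, the set $\{j:\hat c_j\ge a\}$ is the union of the members with $\gamma(S_i)\ge a$. If it is nonempty, it is itself such a member.

We also use the theorem of de Bruijn, van Ebbenhorst Tengbergen and Kruyswijk (1951): the subsets of $[n]$ can be partitioned into $W=\binom n{\lfloor n/2\rfloor}$ *symmetric chains*, that is, chains whose members have sizes $k,k+1,\dots,n-k$ for some $k$.

**Theorem 6.** *For every $\rho\ge1$, we have $K^*(n,\rho)\ge W$, with equality if $\rho\ge n^2$. For every $\rho\ge n$, we have $K^\subseteq(n,\rho)=2^n-1$.*

*Proof.* The set $\{\mathbf 1_S:|S|=\lfloor n/2\rfloor\}$ is $\rho$-separated for every $\rho$: for $S\ne S'$, take $T=1$ and $y=e_j$ with $j\in S\setminus S'$. By Lemma 4, $K^*(n,\rho)\ge W$.

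Now let $\mathcal U$ be arbitrary, and let $\mathcal C$ consist of the chain scenarios of the $W$ symmetric chains, with the empty set omitted.

Suppose that $T=F_{\mathcal U}(Y)>0$ is attained by $c$. By (B2), the set $S=\{j:c_j\ge T/n\}$ blocks $Y$, and $\gamma(S)\ge T/n$. Some chain scenario dominates $\gamma(S)\mathbf 1_S$, so $F_{\mathcal C}(Y)\ge T/n$ by (B1).

Suppose next that $T=F_{\mathcal C}(Y)>0$ is attained by $\hat c$. Then $S=\{j:\hat c_j\ge T/n\}$ blocks $Y$ by (B2), and $\gamma(S)\ge T/n$ by (B3). Hence $F_{\mathcal U}(Y)\ge T/n$ by (B1). Lemma 1 gives the guarantee $n^2$.

The upper bound on $K^\subseteq$ follows from Theorem 5. For the lower bound, let $M>\rho$ and let $\mathcal U$ consist of the scenarios $c^S=M^{-|S|}\mathbf 1_S$ with $S\ne\emptyset$. For $T=M^{-|S|}$, the set $Y(c^S,T)$ contains $e_j$ for all $j\in S$. Any other scenario $c^{S'}$ either vanishes at some $j\in S$, or has $S'\supsetneq S$ and entries at most $T/M$. By Theorem 2, $c^S$ cannot be removed. $\square$

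Slightly more than $W$ scenarios already give a linear guarantee. The proof is given in Appendix A.

**Theorem 7.** *We have $K^*(n,17n)=(1+o(1))W$.*

We now show that the base $m+1$ in Theorem 5 cannot be improved. The scenarios are the words of an error-correcting code, obtained by the greedy argument of Gilbert (1952).

**Theorem 8.** *Let $m\ge1$ be an integer, $\rho\ge1$ and $\delta\in(0,1]$. If $2m^3\rho^{m-1}\le\delta n$, then*
$$K^*(n,\rho)\ge\frac{(m+1)^n}{mn+1}\left(\frac{\delta}{em}\right)^{\delta n}.$$

*Proof.* Define integers $r_m=1$ and $r_s=\lfloor\rho r_{s+1}\rfloor+1$ for $s=m-1,\dots,1$. Then
$$r_m<\dots<r_1\le1+\rho+\dots+\rho^{m-1}\le m\rho^{m-1}.$$
Set $v_0=0$ and $v_s=1/r_s$. These values are increasing, and $r_sv_{s-1}<1/\rho$ for all $s\in[m]$.

At least $(m+1)^n/(mn+1)$ words of $\{0,\dots,m\}^n$ share the same coordinate sum. The number of words within Hamming distance $\delta n$ of a given word is
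$$\sum_{i\le\delta n}\binom ni m^i\le\left(\frac m\delta\right)^{\delta n}(1+\delta)^n\le\left(\frac{em}\delta\right)^{\delta n}.$$
Choosing words greedily, we find at least the claimed number of words with equal sums and pairwise distances greater than $\delta n$. For each chosen word $u$, define a scenario by $c^u_j=v_{u_j}$.

Let $u\ne u'$ be chosen words and let $P=\{j:u_j>u'_j\}$. As their sums agree, at most $m|P|$ positions have $u_j<u'_j$. Therefore
$$|P|>\frac{\delta n}{m+1}\ge m^2\rho^{m-1}\ge mr_1 .$$
So for some $s\in[m]$, there are $r_s$ positions with $u_j=s>u'_j$. Their indicator vector $y$ satisfies $(c^u)^\top y=1$ and $(c^{u'})^\top y\le r_sv_{s-1}<1/\rho$. The scenarios are thus $\rho$-separated, and Lemma 4 applies. $\square$

**Corollary 9.** *For every fixed real $b\ge2$,*
$$\inf\{\rho:K^*(n,\rho)\le b^n\}=\Theta\big(n^{1/(\lfloor b\rfloor-1)}\big).$$
*The same holds for $K^\subseteq$.*

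*Proof.* For the upper bound, use Theorem 5 with $m=\lfloor b\rfloor-1$ and $q=n^{1/m}$. As $g_m\ge q^{m-1}$, the guarantee is at most $2n^{1/m}$.

For the lower bound, let $m=\lfloor b\rfloor$. Since $m+1>b$, there is a constant $\delta\in(0,1]$ with $(m+1)(\delta/(em))^\delta>b$. For $\rho=(\delta n/(2m^3))^{1/(m-1)}$ and large $n$, Theorem 8 gives $K^*(n,\rho)>b^n$. $\square$

For example, $2.99^n$ scenarios give no better order than the $O(2^n/\sqrt n)$ scenarios of Theorem 7. At $3^n$ scenarios, the guarantee drops from order $n$ to order $\sqrt n$. It is still of that order at $3.99^n$, and drops to order $n^{1/3}$ at $4^n$.

## 4 Optimal Reduction for Fine Guarantees

We now turn to guarantees $\rho=n^{o(1)}$, starting with $\rho=1$. For one-stage binary problems, a lossless reduction only needs one worst-case scenario for each of the $2^n$ solutions. In the two-stage case there are doubly exponentially many recourse sets, but by Theorem 2 only the knapsack sets matter.

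**Theorem 10.** *Every $\mathcal U$ has a subset of at most $2^{n^2}$ scenarios with guarantee $1$.*

*Proof.* For each distinct nonempty set $Y=Y(c^i,T)$ with $T>0$, keep one scenario that attains $F_{\mathcal U}(Y)$. Since $F_{\mathcal U}(Y(c^i,T))\ge T$, condition (2) holds with $\rho=1$.

We count these sets by the classical argument for threshold functions. For small $\delta>0$, the vector $w=(1+\delta)c^i/T$ satisfies $Y(w,1)=Y(c^i,T)$ and lies on none of the $2^n-1$ hyperplanes $\{w:w^\top y=1\}$ with $y\in\{0,1\}^n\setminus\{\mathbf 0\}$. The set $Y(w,1)$ is determined by the cell of this arrangement that contains $w$. There are at most $\sum_{k=0}^n\binom{2^n-1}{k}\le2^{n^2}$ cells. $\square$

Theorem 8 becomes weak when $\rho$ is very close to one, so we need two further separated sets. The first reserves a few items to complete any other item to an exact target cost.

**Lemma 11.** *For integers $1\le h<n$, we have $K^*(n,1+2^{-h})\ge2^{h(n-h-1)}/n$.*

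*Proof.* Let $T=2^h$. At least $T^{n-h}/(nT)$ vectors $u\in[T]^{n-h}$ share the same coordinate sum. For each of them, take the scenario $c^u=(u,1,2,\dots,2^{h-1})$. If $u\ne u'$, then $u_j>u'_j$ for some $j$. Let $y$ select item $j$ and those of the last $h$ items whose costs form the binary expansion of $T-u_j$. Then $(c^u)^\top y=T$ and $(c^{u'})^\top y\le T-1<T/(1+2^{-h})$. Lemma 4 applies. $\square$

For exponentially small errors, this construction reserves too many items. The second construction uses hyperplanes spanned by random sign vectors, and is given in Appendix B.

**Lemma 12.** *For every $\eta>0$, there are constants $D_\eta$ and $n_\eta$ such that for all $n\ge n_\eta$ and $\varepsilon\ge0$,*
$$K^*(n,1+\varepsilon)\ge\tfrac18\,(4p)^{-(n-1)},\qquad\text{where }p=(\tfrac12+\eta)^n+D_\eta\,\varepsilon n .$$

Together, these bounds cover the whole remaining range.

**Theorem 13.** *Let $\rho=\rho(n)\ge1$ and $L=\log_\rho n$, with $L=\infty$ if $\rho=1$. Suppose that $L\to\infty$. Then*
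$$\log_2K^*(n,\rho)=(1+o(1))\,n\min\{n,\log_2L\}. \tag{3}$$
*If also $L=n^{o(1)}$, in particular if $\rho>1$ is constant, then*
$$K^*(n,\rho)=\big((1+o(1))L\big)^n. \tag{4}$$
*Both statements also hold for $K^\subseteq$.*

*Proof.* We bound $K^\subseteq$ from above and $K^*$ from below. We first prove (4). Fix $\theta\in(0,1)$.

For the upper bound, use Theorem 5 with $q=\rho^{1-\theta}$ and $m=1+\lceil L(1+\theta)/(1-\theta)\rceil$. Then $g_m\ge q^{m-1}\ge n^{1+\theta}$. For large $n$,
$$\rho-q\ge\rho^\theta-1\ge\frac{\theta\ln n}{L}\ge n^{-\theta}\ge\frac n{g_m}.$$
Hence $K^\subseteq(n,\rho)^{1/n}\le m+1$.

For the lower bound, use Theorem 8 with $m=\lfloor(1-\theta)L\rfloor$ and $\delta=n^{-\theta/2}$. Its assumption holds for large $n$, because $2m^3\rho^{m-1}\le2L^3n^{1-\theta}\le\delta n$. Both $(\delta/(em))^\delta$ and $(mn+1)^{1/n}$ tend to one, so $K^*(n,\rho)^{1/n}\ge(1-\theta-o(1))L$. Letting $\theta\to0$ proves (4).

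For (3), write $\varepsilon=\rho-1$. By passing to subsequences, we may assume that $\varepsilon$ is always zero or always positive, and that $\log L/\log n$ tends to some $\kappa\in[0,\infty]$. If $\kappa=0$, then (3) follows from (4). So let $\kappa>0$. If $\varepsilon>0$, then $\varepsilon=(1+o(1))(\ln n)/L$, and therefore $\log_2(1/\varepsilon)=(1+o(1))\log_2L$. If $\varepsilon=0$, we read both logarithms as $\infty$.

Theorem 10 gives $\log_2K^\subseteq\le n^2$. For $\varepsilon>0$, we also use Theorem 5 with $q=1+\varepsilon/2$ and $m=\lceil\ln(n+1)/\ln q\rceil=O(L)$. Then $g_m=(q^m-1)/(q-1)\ge2n/\varepsilon$, so the guarantee is at most $1+\varepsilon$. Hence $\log_2K^\subseteq\le n(\log_2L+O(1))$, which proves the upper bound in (3).

If $\kappa<\infty$, the lower bound follows from Lemma 11 with $h=\lfloor\log_2(1/\varepsilon)\rfloor=\Theta(\log n)$. If $\kappa=\infty$, we use Lemma 12, in which
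$$\log_2\frac1p\ge\min\Big\{n\log_2\frac2{1+2\eta},\ \log_2\frac1\varepsilon-\log_2(D_\eta n)\Big\}-1 .$$
The term $\log_2(D_\eta n)$ is negligible compared with $\log_2(1/\varepsilon)$. Letting first $n\to\infty$ and then $\eta\to0$ completes the proof. $\square$

In particular, the guarantee $1+2^{-n}$ requires as many scenarios as a lossless reduction, up to lower-order terms in the exponent.

## 5 Conclusions

For two-stage robust problems, the domination criterion may require every recorded scenario to be kept. We showed that binary recourse changes this: the number of scenarios required is bounded in terms of the dimension, even if no loss is allowed. The trade-off starts at an exact threshold, passes through steps at $3^n,4^n,\dots$ scenarios, and ends at $2^{(1+o(1))n^2}$.

All of these numbers are exponential. Hence no method that only inspects the uncertainty set can offer an a priori guarantee with polynomially many scenarios, even if it constructs new scenarios. Small reduced sets must rely on favorable data or on knowledge of the problem. In the first case, Theorem 2 gives the exact guarantee of a subset, and Corollary 3 optimizes it to any accuracy. We have not tested this model computationally.

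Some questions remain. With exactly $\binom n{\lfloor n/2\rfloor}$ scenarios, our bounds leave the best guarantee between $\Omega(n)$ and $n^2$. We have also not determined how the base passes from $m+2$ to $m+1$ inside the window $\rho=\Theta(n^{1/m})$. Finally, our lower bounds use knapsack problems in the second stage, and the trade-off may be different for shortest path or matroid recourse.

## Appendix A: A Linear Guarantee Near the Threshold

*Proof of Theorem 7.* The lower bound is part of Theorem 6. For the upper bound, let $h=\lceil n^{2/3}\rceil$ and $r=\lceil n^{1/3}\rceil$. Let $n$ be large enough that $h<n/2$, $2r\le n$ and $16hr\le17n$. Call a set $S$ *central* if $\big||S|-n/2\big|\le h$.

We first choose a family $\mathcal H$ with the following property: whenever $R\subseteq S\subseteq[n]$ and $|R|=r$, some $S'\in\mathcal H$ satisfies $S\setminus R\subseteq S'\subseteq S$. Draw $2n2^{n-r}$ subsets of $[n]$ independently and uniformly. The property fails for a given pair with probability at most $e^{-2n}$. There are at most $3^n$ pairs, so a suitable family of at most this size exists.

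Let $\mathcal C$ consist of the following scenarios:

1. for each symmetric chain, the chain scenario of its central members;
2. $\gamma(S)\mathbf 1_S$ for each nonempty set $S$ that is not central;
3. $h\gamma(S)\mathbf 1_S$ for each nonempty $S\in\mathcal H$.

By Hoeffding's inequality and $W\ge2^n/(n+1)$,
$$|\mathcal C|\le W+2^{n+1}e^{-2h^2/n}+2n2^{n-r}=(1+o(1))W .$$

We show that $F_{\mathcal C}(Y)\le4hF_{\mathcal U}(Y)$. Scenarios of types 2 and 3 are dominated by $h$ times a scenario of $\mathcal U$. So let $\hat c$ be of type 1, and suppose that $T=\min_{y\in Y}\hat c^\top y>0$. Let $S_0$ be the smallest central member of its chain. Then $\hat c$ equals $\gamma(S_0)$ on $S_0$ and has at most $2h$ other positive entries. Put
$$S=S_0\cup\{j:\hat c_j\ge T/(4h)\}.$$
The entries outside $S$ sum to at most $T/2$. Hence $\sum_{j\in S}\hat c_jy_j\ge T/2$ for all $y\in Y$, and $S$ blocks $Y$. If $S=S_0$, a scenario of $\mathcal U$ that dominates $\gamma(S_0)\mathbf 1_{S_0}$ shows that $F_{\mathcal U}(Y)\ge T/2$. Otherwise, (B3) gives $S=\{j:\hat c_j\ge T/(4h)\}$ and $\gamma(S)\ge T/(4h)$, so $F_{\mathcal U}(Y)\ge T/(4h)$ by (B1).

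We next show that $F_{\mathcal U}(Y)\le4rF_{\mathcal C}(Y)$. Let $T=F_{\mathcal U}(Y)>0$ be attained by $c$, and put
$$S=\{j:c_j\ge T/(2n)\},\qquad A=\{j:c_j\ge T/(4r)\}\subseteq S .$$
For every $R\subseteq S\setminus A$ with $|R|\le r$, the entries of $c$ outside $S\setminus R$ sum to at most $T/2+T/4<T$. Thus $S\setminus R$ blocks $Y$. There are two cases.

* If $|S\setminus A|\le r$, then $A$ blocks $Y$. A scenario of type 1 or 2 dominates $\gamma(A)\mathbf 1_A$, so $F_{\mathcal C}(Y)\ge\gamma(A)\ge T/(4r)$.
* Otherwise, choose $R\subseteq S\setminus A$ with $|R|=r$, and $S'\in\mathcal H$ with $S\setminus R\subseteq S'\subseteq S$. Then $S'$ blocks $Y$, and $F_{\mathcal C}(Y)\ge h\gamma(S')\ge hT/(2n)\ge T/(4r)$, because $hr\ge n$.

By Lemma 1, $\mathcal C$ has guarantee $16hr\le17n$. $\square$

## Appendix B: A Lower Bound from Random Sign Matrices

The use of hyperplanes spanned by sign vectors to count threshold functions goes back to Zuev (1989), who relied on a theorem of Odlyzko (1988). We need hyperplanes that can be told apart with a margin, and obtain them from the following result. Here $s_{\min}(A)=\min\{\|A\nu\|_2:\|\nu\|_2=1\}$.

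**Theorem** (Tikhomirov, 2020, Theorem A, in the case of sign matrices). *For every $\eta>0$, there are $D_\eta$ and $n_\eta$ with the following property. If $n\ge n_\eta$ and $A$ is uniform on $\{-1,1\}^{n\times n}$, then for all $t>0$,*
$$\Pr\big[s_{\min}(A)\le t/\sqrt n\,\big]\le(\tfrac12+\eta)^n+D_\eta t .$$

Letting $t\to0$ shows that the bound also holds for $t=0$.

*Proof of Lemma 12.* For a unit vector $\nu$, let $\varphi(\nu)$ be the fraction of vectors $z\in\{-1,1\}^n$ with $|\nu^\top z|\le\varepsilon\sqrt n$. For each $B\in\{-1,1\}^{(n-1)\times n}$, fix a unit vector $\nu(B)$ in its kernel. If $A$ arises by appending the row $z$ to $B$, then $s_{\min}(A)\le|\nu(B)^\top z|$. Tikhomirov's theorem with $t=\varepsilon n$ thus shows that the average of $\varphi(\nu(B))$ over all $B$ is at most $p$. By Markov's inequality, at least half of the matrices $B$ satisfy $\varphi(\nu(B))\le2p$.

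By changing the signs of columns of $B$ and of the corresponding entries of $\nu(B)$, we can make the kernel vector nonnegative without changing $\varphi$. Each matrix arises in this way from at most $2^n$ matrices. Hence there is a set $\mathcal B$ of at least $2^{n(n-1)-n-1}$ matrices $B$, each with a unit kernel vector $\nu_B\ge\mathbf 0$ such that $\varphi(\nu_B)\le2p$.

Write $B\to B'$ if every row $z$ of $B'$ satisfies $|\nu_B^\top z|\le\varepsilon\sqrt n$. For fixed $B\in\mathcal B$, this holds for at most $Q=(2p\,2^n)^{n-1}$ matrices $B'$, including $B$ itself. Join two distinct elements of $\mathcal B$ if the relation holds in at least one direction. The resulting graph has average degree at most $2(Q-1)$. By Turán's theorem, it has an independent set $\mathcal I$ with
$$|\mathcal I|\ge\frac{|\mathcal B|}{2Q}\ge\tfrac18(4p)^{-(n-1)} .$$

For $B\in\mathcal I$, define the scenario $c^B=2\nu_B/\|\nu_B\|_1$. Let $B\ne B'$ be in $\mathcal I$. Some row $z$ of $B'$ satisfies
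$$|\nu_B^\top z|>\varepsilon\sqrt n\ge\varepsilon\|\nu_B\|_1 .$$
Replacing $z$ by $-z$ if necessary, we have $\nu_B^\top z<-\varepsilon\|\nu_B\|_1$ and $\nu_{B'}^\top z=0$. The binary vector $y=(\mathbf 1+z)/2$ then satisfies
$$(c^{B'})^\top y=1\qquad\text{and}\qquad(c^B)^\top y<1-\varepsilon\le\frac1{1+\varepsilon}.$$
So these $|\mathcal I|$ scenarios are distinct and $(1+\varepsilon)$-separated, and Lemma 4 applies. $\square$
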